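# A two-thirds approximation for sums of heterogeneous quadratic forms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $A_1,\dots,A_k$ be real positive semidefinite $n\times n$ matrices, $k\le n$. We prove that the maximum of $\sum_i x_i^TA_ix_i$ over orthonormal systems is at least
$$\alpha=\frac{64}{9\pi^2}\sqrt{\frac67}=0.6670\ldots>\frac23$$
times the value of its standard semidefinite relaxation. No constant above $64/(9\pi^2)=0.7205\ldots$ has this property. For rational data we find, in randomized polynomial time, a starting point from which one step of the polar iteration attains the ratio $\alpha-\varepsilon$. The algorithm calls the approximation scheme of Chen and Liu for mixed discriminants.

## 1. Introduction

When the positive semidefinite matrices $A_1,\dots,A_k$ commute, maximizing $\sum_i x_i^TA_ix_i$ over orthonormal systems is a transportation problem. This was shown by Bolla, Michaletzky, Tusnády and Ziermann [BMTZ98]. For general matrices they proposed an iteration of polar decompositions that never decreases the objective, and they gave examples of local maxima that are not global. Two questions remain. How much of the reduction to a convex problem survives without commutativity? And where should the iteration be started?

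The counterpart of the transportation problem is the semidefinite relaxation of Gilman, Burer and Balzano [GBB25]. It is exact near generic commuting data, but not always. The published worst-case guarantees known to us are inherited from arbitrary positive semidefinite quadratic forms in the entries of $(x_1,\dots,x_k)$. They are the ratios $1/(2\sqrt2)$ of Naor, Regev and Vidick [NRV14] and $1/3$ of Cory-Wright and Pauphilet [CP25], who note the lack of a guarantee specific to the heterogeneous problem. For that larger class, every constant ratio above $1/2$ is NP-hard to achieve [BRS17].

We show that heterogeneous sums admit the ratio $\alpha>2/3$, for all $k\le n$ and with no relation assumed between the matrices. The best constant for the relaxation therefore lies between $0.6670$ and $0.7206$. We do not determine its exact value.

The proof extends the trace norm from $k$-tuples of vectors to $k$-tuples of positive semidefinite matrices, by means of the mixed characteristic polynomial (Section 3). At a solution of the relaxation this extension is bounded below through the quarter circle law (Section 4). The matrices can then be replaced by vectors, one at a time, at a cost factor $\sqrt{7/6}$ that does not accumulate (Sections 5 and 6).

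## 2. The optimization problem

Throughout, $A_1,\dots,A_k$ are real symmetric positive semidefinite matrices. For any $n\times k$ matrix $Y=(y_1,\dots,y_k)$ put
$$f(Y)=\sum_i y_i^TA_iy_i,\qquad A(Y)=(A_1y_1,\dots,A_ky_k).$$
Let $\mathrm{opt}$ be the maximum of $f$ on the Stiefel manifold $V_{n,k}=\{X:X^TX=I_k\}$. Let $\mathrm{sdp}$ be the maximum of $\sum_i\operatorname{tr}A_iZ_i$ on
$$\mathcal D_{n,k}=\Big\{(Z_1,\dots,Z_k):\ Z_i\succeq0,\ \operatorname{tr}Z_i=1,\ \sum_iZ_i\preceq I\Big\}.$$
The choice $Z_i=x_ix_i^T$ shows that $\mathrm{opt}\le\mathrm{sdp}$. We write $\|B\|_1$ for the sum of the singular values of $B$, and
$$c=\frac8{3\pi},\qquad \kappa=\sqrt{\frac76},\qquad \alpha=\frac{c^2}{\kappa}.$$

A step of the iteration of [BMTZ98] takes $Y$ to a matrix $X\in V_{n,k}$ with $A(Y)=XS$, $S\succeq0$. The step makes sense even if $Y\notin V_{n,k}$. Since $\operatorname{tr}X^TA(Y)=\|A(Y)\|_1$, their inequality $f(X-Y)\ge0$ reads
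$$f(X)\ge2\|A(Y)\|_1-f(Y).\tag{2.1}$$

THEOREM 2.1. *For every $(Z_1,\dots,Z_k)\in\mathcal D_{n,k}$ there is an $n\times k$ matrix $Y$ with*
$$2\|A(Y)\|_1-f(Y)\ge\alpha\sum_i\operatorname{tr}A_iZ_i .$$
*Consequently $\alpha\cdot\mathrm{sdp}\le\mathrm{opt}\le\mathrm{sdp}$.*

The proof is completed in Section 6. Three elementary formulae will be used repeatedly. For $a,b\ge0$ with $a+b>0$,
$$\frac1\pi\int_0^\infty\log\frac{t^2+a^2}{t^2+b^2}\,dt=a-b,\qquad
\frac1\pi\int_0^\infty\frac{t^2\,dt}{(t^2+a^2)(t^2+b^2)}=\frac1{2(a+b)}.\tag{2.2}$$
With $\psi(q)=q-1-\log q$,
$$\log(1+s)\le qs+\psi(q)\qquad(s\ge0,\ q>0),\tag{2.3}$$
and equality holds at $q=1/(1+s)$.

## 3. An extension of the trace norm

For positive semidefinite $C_1,\dots,C_k$ and $t>0$ define
$$P_t(C_1,\dots,C_k)=\prod_{i=1}^k(1+\partial_{q_i})\,\det\Big(I+t^{-2}\sum_iq_iC_i\Big)\Big|_{q=0},$$
$$\Phi(C_1,\dots,C_k)=\frac1\pi\int_0^\infty\log P_t(C_1,\dots,C_k)\,dt .$$
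Up to a change of variable and normalization, $P_t$ is the mixed characteristic polynomial of Marcus, Spielman and Srivastava [MSS15]. The functional $\Phi$ is a matrix analogue of the matching energy of a graph [GW12].

The function $P_t$ is affine in each $C_i$. By the Cauchy–Binet formula it is a polynomial in $t^{-2}$ with nonnegative coefficients and constant term $1$, so the integral converges. Multiplying all the $C_i$ by $\theta^2$, where $\theta>0$, multiplies $\Phi$ by $\theta$.

If $C_i=b_ib_i^T$ and $B=(b_1,\dots,b_k)$, the determinant is affine in each $q_i$. Then $P_t=\det(I+t^{-2}BB^T)$, and (2.2) gives
$$\Phi(b_1b_1^T,\dots,b_kb_k^T)=\|B\|_1.\tag{3.1}$$

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We recall the following facts (see [Wa11], [MSS15]). The polynomial $\det(xI+\sum q_iC_i)$ is stable. The operators $1+\partial_{q_i}$ preserve stability. So does the substitution of a real number for a variable, unless the result is identically zero.

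PROPOSITION 3.1. *Fix all arguments of $P_t$ except the $i$-th. There are finitely many numbers $\sigma_j\ge0$ and matrices $R_j\succeq0$ with $\sum_jR_j=I$ such that, for all $C\succeq0$,*
$$\frac{P_t(\dots,C,\dots)}{P_t(\dots,0,\dots)}=1+\operatorname{tr}CR(t),\qquad R(t)=\sum_j\frac{R_j}{t^2+\sigma_j^2}.\tag{3.2}$$

Proof: Put $C_i=bb^T$. For every $l\ne i$, apply $1+\partial_{q_l}$ to $\det(xI+\sum q_lC_l)$ and set $q_l=0$. The result is a stable polynomial
$$d(x)+q_i\,b^TM(x)b .$$
Here $d$ is monic of degree $n$ with nonnegative coefficients, and $M$ is a symmetric matrix polynomial with leading term $x^{n-1}I$. Neither depends on $b$. Setting $q_i=0$ shows that the zeros of $d$ are real, so they have the form $-\sigma_j^2$.

Let $r(x)=b^TM(x)b/d(x)$. If $\operatorname{Im}x>0$ then $\operatorname{Im}r(x)\le0$, since otherwise $q_i=-1/r(x)$ would contradict stability. Hence the poles of $r$ are simple and have positive residues. As $b$ is arbitrary,
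$$M(x)/d(x)=\sum_jR_j/(x+\sigma_j^2),\qquad R_j\succeq0 .$$
Letting $x\to\infty$ gives $\sum R_j=I$. With $x=t^2$ this proves (3.2) for $C=bb^T$, and both sides of (3.2) are affine in $C$. ■

Thus, as a function of one argument, $\Phi$ differs by a constant from
$$\varphi(C)=\frac1\pi\int_0^\infty\log\big(1+\operatorname{tr}CR(t)\big)\,dt .\tag{3.3}$$

## 4. A lower bound for the functional

The first lemma uses Gurvits's method of eliminating one variable at a time [Gu08]. Related inequalities were used in optimization in [NS16] and [AO17].

LEMMA 4.1. *For every $t>0$ there are $q_1,\dots,q_k\in(0,1]$ with*
$$\log\det\Big(I+t^{-2}\sum_iq_iC_i\Big)+\sum_i\psi(q_i)\le\log P_t(C_1,\dots,C_k).$$

Proof: Let $D_0(q_1,\dots,q_k)$ be the determinant, and let $D_i=(1+\partial_{q_i})D_{i-1}|_{q_i=0}$. Then $D_k=P_t$. Each $D_i$ is stable, with nonnegative coefficients and positive constant term.

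We choose $q_k,q_{k-1},\dots,q_1$ in this order. Once $q_{i+1},\dots,q_k$ are fixed, stability gives $D_{i-1}=a\prod_l(1+r_lq_i)$ with $a>0$ and $r_l\ge0$. So $D_i=a(1+s)$, where $s=\sum r_l$. At $q_i=1/(1+s)$ we have
$$\log D_{i-1}+\psi(q_i)\le\log a+q_is+\psi(q_i)=\log D_i .$$
Adding these inequalities proves the lemma. ■

THEOREM 4.1. *If $(Z_1,\dots,Z_k)\in\mathcal D_{n,k}$ and $C_i=A_iZ_iA_i$, then*
$$\Phi(C_1,\dots,C_k)\ge c\,\nu,\qquad\text{where }\ \nu=\sum_i\operatorname{tr}A_iZ_i .$$

Proof: If $k<n$, add $A_i=0$ and $Z_i=(I-\sum_{l\le k}Z_l)/(n-k)$ for $k<i\le n$. Neither side changes, so we may assume $k=n$ and $\sum Z_i=I$.

Write $Z_i=\sum_{s\in S_i}u_su_s^T$ with disjoint index sets $S_i$. For $s\in S_i$ put $a_s=u_se_i^T$ and $a'_s=A_ia_s$. Then
$$\sum_sa_sa_s^T=\sum_sa_s^Ta_s=I,\qquad\sum_s\operatorname{tr}\,(a'_s)^Ta_s=\nu.\tag{4.1}$$
Let $\Gamma_s$ be independent $N\times N$ matrices with independent centered normal entries of variance $1/N$. Put
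$$G=\sum_sa_s\otimes\Gamma_s,\qquad B=\sum_sa'_s\otimes\Gamma_s .$$
We bound $N^{-1}\mathbb E\|B\|_1$ from both sides as $N\to\infty$.

*The upper bound.* The columns of $B$ are independent. For each $i$, there are $N$ of them with covariance $C'_i=C_i\otimes I_N/N$. Let $b$ be such a column, let $K\succeq I$ be fixed, and put $L=t^{-2}K^{-1/2}C'_iK^{-1/2}$. Take the $q_i$ from Lemma 4.1. Jensen's inequality, (2.3) and $x\le\log(1+x)+x^2/2$ give
$$\begin{aligned}\mathbb E\log\det(K+t^{-2}bb^T)&\le\log\det K+q_i\operatorname{tr}L+\psi(q_i)\\&\le\log\det(K+t^{-2}q_iC'_i)+\psi(q_i)+\tfrac12\operatorname{tr}L^2 .\end{aligned}$$
Moreover $\operatorname{tr}L^2\le t^{-4}\operatorname{tr}C_i^2/N$. Replacing the columns one after another and applying Lemma 4.1, we obtain
$$\frac1N\mathbb E\log\det(I+t^{-2}BB^T)\le\log P_t+\frac1{2Nt^4}\sum_i\operatorname{tr}C_i^2 .$$
By concavity the left side is also at most $n\log\big(1+\sum\operatorname{tr}C_i/(nt^2)\big)$, which is integrable in $t$. Hence (2.2) and Fatou's lemma give
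$$\limsup_{N\to\infty}N^{-1}\mathbb E\|B\|_1\le\Phi(C_1,\dots,C_n).\tag{4.2}$$

*The lower bound.* We use a moment computation of the kind found in [HT99]. Let $\varrho$ be the quarter circle law, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Its mean is $c$, and its moment of order $2m$ is the number of noncrossing pairings of $2m$ points. By a standard consequence of Wick's formula (cf. [MS17]),
$$N^{-1}\mathbb E\operatorname{tr}\big(\Gamma_{s_0}^T\Gamma_{s_1}\Gamma_{s_2}^T\cdots\Gamma_{s_{2m+1}}\big)$$
tends to the number of noncrossing pairings of $\{0,\dots,2m+1\}$ in which paired positions carry equal indices.

Expand $\operatorname{tr}B^TG(G^TG)^m$ accordingly and consider one pairing. If $m\ge1$, it contains a pair of neighbouring positions, both different from $0$. Summation over their common index produces $I$, by (4.1), so this pair can be deleted. The last remaining pair contributes $\nu$. Therefore
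$$N^{-1}\mathbb E\operatorname{tr}B^TG(G^TG)^m\longrightarrow\nu\int x^{2m+2}\,d\varrho.\tag{4.3}$$
The same computation with $G$ in place of $B$ shows that the mean distribution of the singular values of $G$ tends to $\varrho$, with convergence of all moments.

Let $G=O_1\Sigma O_2^T$ be a singular value decomposition, and let $Q$ be an odd polynomial. Then
$$\|B\|_1\ge\operatorname{tr}B^TO_1O_2^T\ge\operatorname{tr}B^TO_1Q(\Sigma)O_2^T-\|B\|_F\|Q(\Sigma)-I\|_F .$$
We have $\mathbb E\|B\|_F^2=N\sum\operatorname{tr}C_i$. So (4.3) and the Cauchy–Schwarz inequality yield
$$\liminf_{N\to\infty} N^{-1}\mathbb E\|B\|_1\ge\nu\int xQ\,d\varrho-\Big(n\sum_i\operatorname{tr}C_i\int(Q-1)^2d\varrho\Big)^{1/2}.$$
The odd polynomials are dense in $L^2(\varrho)$. As $Q\to1$ in this space, the right side tends to $c\nu$. Comparison with (4.2) finishes the proof. ■

## 5. Replacing a matrix by a random vector

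The function (3.3) is concave, so replacing $C$ by a random rank one matrix of mean $C$ generally decreases its expected value. We now bound this loss.

Let $g$ be a standard normal vector. Call a positive semidefinite quadratic form in $g$ *normalized* if its mean is $1$.

LEMMA 5.1. *Let $\xi_1,\dots,\xi_m$ be normalized forms, and put $U_p=\sum_jp_j\xi_j$. For positive probability vectors $p,p'$,*
$$\mathbb E\Big[U_p\log\frac{U_p}{U_{p'}}\Big]\le\frac12\sum_jp_j\log\frac{p_j}{p'_j}.$$

Proof: We first show that any three normalized forms satisfy
$$\mathbb E[\xi\xi'/U]\ge\tfrac12.\tag{5.1}$$
A normalized form is a convex combination of squares $(u^Tg)^2$ with $|u|=1$. So it suffices to treat $\xi=(u^Tg)^2$ and $\xi'=(v^Tg)^2$. Adding a coordinate if necessary, choose the basis so that
$$u=(\cos a,\sin a,0,\dots,0),\qquad v=(\cos a,-\sin a,0,\dots,0).$$
Then $\xi\xi'=w^2$, where $w=g_1^2\cos^2a-g_2^2\sin^2a$.

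Let $\vartheta$ be the polar angle of $(g_1,g_2)$, and put $F=\cos2\vartheta$. We have $\mathbb Eg_1^2F=\frac12$ and $\mathbb Eg_2^2F=-\frac12$, so $\mathbb EwF=\frac12$. Also $F^2=(1+\cos4\vartheta)/2$, and $\cos4\vartheta$ is orthogonal to every quadratic form in $g$. So $\mathbb EUF^2=\frac12$. Now (5.1) follows from
$$(\mathbb EwF)^2\le\mathbb E[w^2/U]\;\mathbb E[UF^2].$$

Next let $\sum d_j=0$, and put $h_j=d_j/p_j$. Lagrange's identity reads
$$U_p\sum_jp_jh_j^2\xi_j-U_d^2=\sum_{j<l}p_jp_l(h_j-h_l)^2\xi_j\xi_l .$$
Divide by $U_p$, take expectations and use (5.1). Since $\sum_{j<l}p_jp_l(h_j-h_l)^2=\sum_jp_jh_j^2$, the result is
$$\mathbb E[U_d^2/U_p]\le\tfrac12\sum_jd_j^2/p_j.\tag{5.2}$$

Finally we integrate, as in [CRS94]. Regard both sides of the lemma as functions of $p$ along a segment starting at $p'$ in the direction $d$. Both vanish at $p'$, together with their first derivatives. Their second derivatives are the two sides of (5.2). ■

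LEMMA 5.2. *Let $\sigma_j\ge0$ and $\mu_j>0$ for $1\le j\le m$. There is a positive probability vector $p$ such that*
$$\sum_jp_j\Big(\sqrt{\sigma_j^2+\mu_j/p_j}-\sigma_j\Big)\ge\frac1\pi\int_0^\infty\log\Big(1+\frac67\sum_j\frac{\mu_j}{t^2+\sigma_j^2}\Big)dt.\tag{5.3}$$

Proof: For $\lambda>0$ define $v_j\ge1$ and $\beta_j$ by
$$\sigma_j=\lambda v_j(v_j-1),\qquad\beta_j=\lambda^2v_j^2(2v_j-1)=(\lambda v_j^2)^2-\sigma_j^2 .$$
Each $\beta_j$ is continuous in $\lambda$, is at least $\lambda^2$, and tends to $0$ as $\lambda\to0$. So we can choose $\lambda$ for which the numbers $p_j=\mu_j/\beta_j$ sum to $1$.

Replacing $\sigma_j,\mu_j$ by $\sigma_j/\lambda,\ \mu_j/\lambda^2$ divides both sides of (5.3) by $\lambda$. Hence we may assume $\lambda=1$. The left side of (5.3) is then
$$\sum_jp_jv_j=\frac12+\sum_j\frac{\mu_j}{2v_j^2}.$$

To estimate the right side, use (2.3) with
$$q(t)=\frac12\Big(\frac{t^2}{t^2+\frac14}+\frac{t^2}{t^2+\frac{49}4}\Big)=\frac{t^2(t^2+\frac{25}4)}{(t^2+\frac14)(t^2+\frac{49}4)}.$$
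By (2.2), $-\frac1\pi\int\log q=\frac12+\frac72-\frac52=\frac32$. Also $\frac1\pi\int(1-q)=1$, so $\frac1\pi\int\psi(q)=\frac12$. By (2.2) again, the right side of (5.3) is at most
$$\frac12+\frac67\sum_j\frac{\mu_j(\sigma_j+2)}{2(\sigma_j^2+4\sigma_j+\frac74)} .$$
The two sums can be compared term by term, because for $\sigma=v^2-v$
$$7\big(\sigma^2+4\sigma+\tfrac74\big)-6v^2(\sigma+2)=\big(v^2-4v+\tfrac72\big)^2\ge0 .\qquad■$$

THEOREM 5.1. *Let $\varphi$ be given by (3.3), where $R(t)=\sum_jR_j/(t^2+\sigma_j^2)$ is a finite sum with arbitrary $R_j\succeq0$. For every $W\succeq0$ there is a random vector $y$ with*
$$\mathbb Eyy^T=\kappa W,\qquad\mathbb E\varphi(yy^T)\ge\varphi(W).$$

Proof: Put $\mu_j=\kappa\operatorname{tr}WR_j$ and $z=(\kappa W)^{1/2}g$. If $\mu_j=0$ then $z^TR_jz=0$, and we discard the index $j$. If no index remains, take $y=z$.

Otherwise let $\xi_j=z^TR_jz/\mu_j$, and take $p$ from Lemma 5.2. Multiply the normal density of $g$ by $U_p$. Under this new law, with expectation $\mathbb E'$, define
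$$y=z/\sqrt{U_p}.$$
This is a real form of the Scrooge distribution of [JRW94]. Clearly $\mathbb E'yy^T=\mathbb Ezz^T=\kappa W$.

Fix $t$ and put
$$h_j=1+\frac{\mu_j}{p_j(t^2+\sigma_j^2)},\qquad\bar h=\sum_jp_jh_j=1+\kappa\operatorname{tr}WR(t),\qquad p'_j=\frac{p_jh_j}{\bar h}.$$
Then $1+y^TR(t)y=\bar h\,U_{p'}/U_p$, and Lemma 5.1 gives
$$\mathbb E'\log\big(1+y^TR(t)y\big)\ge\tfrac12\log\bar h+\tfrac12\sum_jp_j\log h_j .$$
Integrate with respect to $dt/\pi$. By (2.2), the last sum becomes the left side of (5.3). Since $\frac67\kappa=1/\kappa$, we get
$$\mathbb E'\varphi(yy^T)\ge\tfrac12\varphi(\kappa W)+\tfrac12\varphi(W/\kappa).$$
The right side is at least $\varphi(W)$, because $(1+\kappa s)(1+s/\kappa)\ge(1+s)^2$ for $s\ge0$. ■

## 6. The algorithm and its behaviour

Proof of Theorem 2.1: Put $\theta=c/\kappa$ and $W_i=\theta^2Z_i$. We choose $y_1,\dots,y_k$ successively. Writing $b_l=A_ly_l$, define
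$$J_i=2\Phi\big(b_1b_1^T,\dots,b_ib_i^T,\,A_{i+1}W_{i+1}A_{i+1},\dots,A_kW_kA_k\big)-\sum_{l\le i}y_l^TA_ly_l-\kappa\sum_{l>i}\operatorname{tr}A_lW_l .$$
By Theorem 4.1 and (3.1),
$$J_0\ge(2\theta c-\kappa\theta^2)\nu=\alpha\nu,\qquad J_k=2\|A(Y)\|_1-f(Y).$$

Suppose $y_1,\dots,y_{i-1}$ are chosen, and let $\varphi$ be the function (3.3) belonging to the $i$-th argument. Then $J_i-J_{i-1}=H(y_i)-H_0$, where
$$H(y)=2\varphi(A_iyy^TA_i)-y^TA_iy,\qquad H_0=2\varphi(A_iW_iA_i)-\kappa\operatorname{tr}A_iW_i .$$
Apply Theorem 5.1 to $W_i$, with $A_iR_jA_i$ in place of $R_j$. It gives a random $y$ with $\mathbb EH(y)\ge H_0$. So some $y_i$ satisfies $J_i\ge J_{i-1}$, and finally $J_k\ge\alpha\nu$. The assertion about $\mathrm{opt}$ follows from (2.1). ■

To carry out these choices we have to evaluate $P_t$ approximately. The mixed discriminant of $m\times m$ matrices $M_1,\dots,M_m$ is the coefficient of $z_1\cdots z_m$ in $\det\sum z_lM_l$. Chen and Liu [CL26, Corollary C.13] proved that it has a fully polynomial randomized approximation scheme for rational positive semidefinite matrices. That is, relative error $\eta$ is achieved with probability $1-\gamma$ in time polynomial in the input length, $1/\eta$ and $\log(1/\gamma)$.

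This applies to $P_t$, which is the coefficient of $x^nq_1\cdots q_k$ in
$$\det\Big(xI+t^{-2}\sum_iq_iC_i\Big)\prod_i(x+q_i).$$
Thus $n!\,P_t$ is the mixed discriminant of $n$ copies of $I_{n+k}$ and the $k$ matrices $t^{-2}C_i\oplus e_ie_i^T$.

THEOREM 6.1. *There is a randomized algorithm with the following property. Given rational positive semidefinite $A_1,\dots,A_k$ and $\varepsilon>0$, it runs in time polynomial in the input length and $1/\varepsilon$. With probability at least $3/4$ it returns a matrix $Y$ such that*
$$2\|A(Y)\|_1-f(Y)\ge(\alpha-\varepsilon)\,\mathrm{sdp}.$$
*In that event every $X\in V_{n,k}$ produced by the polar iteration started at $Y$ satisfies $f(X)\ge(\alpha-\varepsilon)\,\mathrm{opt}$.*

Proof: If all the $A_i$ vanish there is nothing to do. Otherwise scale so that $\frac12\le\max\|A_i\|\le1$, whence $\mathrm{sdp}\ge\frac12$. Let $\delta$ be a sufficiently small constant multiple of $(\varepsilon/k)^2$, with $1/\delta$ an integer. Compute a rational point of $\mathcal D_{n,k}$ with value at least $\mathrm{sdp}-\delta$.

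It suffices to find, in each step of the preceding proof, a vector $y_i$ with
$$H(y_i)\ge H_0-O(\sqrt\delta).\tag{6.1}$$
All implied constants are absolute. Since $R(t)\preceq t^{-2}I$, we have $\varphi(C)\le\sqrt{\operatorname{tr}C}$. So $y_i=0$ will do if $\operatorname{tr}A_iW_iA_i\le\delta$. In the other case we proceed in three stages.

*(i) Estimating $R$.* Let $T=\delta^5\mathbb Z\cap[0,1/\delta]$. For $t\in T$, $t\ge\delta$, approximate the quotient (3.2) at $C=bb^T$, where $b$ runs through the vectors $e_l$ and $e_l+e_{l'}$, $l\ne l'$. These quotients are at most $1+2\delta^{-2}$. Hence inverse polynomial relative accuracy yields symmetric matrices $\hat R(t)$ with $\|\hat R(t)-R(t)\|\le\delta^2$.

*(ii) Fitting a function of the same form.* By semidefinite programming, find
$$\tilde R(t)=\sum_{\sigma\in T}\frac{\tilde R_\sigma}{t^2+\sigma^2},\qquad\tilde R_\sigma\succeq\delta^{11}I,\quad\sum_\sigma\tilde R_\sigma\preceq2I,$$
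with $\|\tilde R(t)-\hat R(t)\|\le6\delta^2$ at the points used in (i).

This system is feasible with an inverse polynomial margin. Indeed, $1/(t^2+\sigma^2)$ is $2\delta^{-3}$-Lipschitz in each variable for $t\ge\delta$. Start from $R$, drop the terms with $\sigma_j>1/\delta$, round the other $\sigma_j$ to $T$, and add $2\delta^{11}I$ to the coefficient at each point of $T$. These operations change $R(t)$ by at most $\delta^2$, $2\delta^2$ and $\delta^2$, respectively.

The Lipschitz bound also gives $\|\tilde R(t)-R(t)\|=O(\delta^2)$ on all of $[\delta,1/\delta]$. Outside this interval we use that both matrices lie between $0$ and $2t^{-2}I$. Thus the function $\tilde\varphi$ belonging to $\tilde R$ satisfies
$$|\tilde\varphi(C)-\varphi(C)|=O(\sqrt\delta)\,(1+\operatorname{tr}C)\qquad(C\succeq0).\tag{6.2}$$

*(iii) Sampling.* Define $\tilde H,\tilde H_0$ with $\tilde\varphi$ in place of $\varphi$. The random vector of Theorem 5.1 is now explicit. To sample it, find $\lambda$ of Lemma 5.2 by bisection and diagonalize $U_p$. Pick a principal axis with probability equal to its eigenvalue. Give that coordinate of $g$ the density $x^2e^{-x^2/2}/\sqrt{2\pi}$, and leave the others standard normal.

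We have $\mathbb E\tilde H(y)\ge\tilde H_0\ge-1$. With $s=(y^TA_iy)^{1/2}\ge|A_iy|$ we also have
$$\tilde H(y)\le2\sqrt2\,s-s^2\le2 .$$
By Markov's inequality, $\tilde H(y)\ge\tilde H_0-\delta$ with probability at least $\delta/4$. Draw $\delta^{-2}$ samples, evaluate $\tilde H$ by quadrature, and keep the best. With probability at least $1-e^{-1/(4\delta)}$ it satisfies this inequality. Then $s\le4$, and (6.2) gives (6.1).

Polynomially many binary digits suffice in (iii). Indeed, the numbers $\mu_\sigma$ are at least $\delta^{12}$, so $\lambda$ and the $p_\sigma$ are bounded above and below by powers of $\delta$. The denominator $U_p$ is below $\tau$ with probability at most $\tau$, for every $\tau>0$. We round $y_i$ to a rational vector before the next step. With $\gamma$ and $\delta$ small enough, the total probability of failure is below $1/4$.

For the last assertion, (2.1) applies to the first iterate. It also shows that later steps do not decrease $f$, because $\|A(X)\|_1\ge f(X)$ on $V_{n,k}$. ■

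## 7. Generalizations and a limit of the method

In the commuting case, the argument of [BMTZ98] rests on the fact that a doubly stochastic matrix is a mixture of permutation matrices. Theorem 2.1 gives an approximate noncommutative version of this fact.

COROLLARY 7.1. *For every $(Z_1,\dots,Z_k)\in\mathcal D_{n,k}$ there is a random orthonormal system $x_1,\dots,x_k$ with $\mathbb Ex_ix_i^T\succeq\alpha Z_i$ for all $i$.*

Proof: Consider the tuples $(\mathbb Ex_ix_i^T-M_i)_i$, where the system is random and $M_i\succeq0$. They form a closed convex set. Suppose $(\alpha Z_i)_i$ lies outside it. A separating functional is given by symmetric matrices $A_i$, which are positive semidefinite because the functional is bounded above on the set. Then $\alpha\sum\operatorname{tr}A_iZ_i>\mathrm{opt}$, contradicting Theorem 2.1. ■

Remark. For Hermitian matrices and complex orthonormal systems, Theorem 2.1 and Corollary 7.1 hold with the constant $c^2(6/7)^{1/3}=0.6844\ldots$. The difference is in Lemma 5.1. For a complex normal $g$ take $F=(g_1^2-g_2^2)/(|g_1|^2+|g_2|^2)$. Then $\mathbb Ew\bar F=\mathbb EU|F|^2=\frac23$, so (5.1) holds with $\frac23$ and the lemma with $\frac13$. In Theorem 5.1 we get $\frac23\varphi(\kappa W)+\frac13\varphi(\frac67\kappa W)$. This is at least $\varphi(W)$ for $\kappa=(7/6)^{1/3}$, by the convexity of $u\mapsto\log(1+e^us)$.

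We close by showing that $\alpha$ cannot be replaced by a number above $c^2$. This constant also arises from the quarter circle law in [Mo07] and [BKS16].

Example. Let $k=n$ and fix $r$. Put $A_i=L_iL_i^T$, where the $L_i$ are independent $n\times r$ matrices with independent centered normal entries of variance $1/n$. All estimates below hold with probability tending to $1$ as $n\to\infty$.

Standard Gaussian bounds give $\operatorname{tr}A_i=r+o(1)$ uniformly in $i$, and $\|\sum A_i\|\le(\sqrt r+1)^2+o(1)$. So the matrices $Z_i=A_i/(\sqrt r+2)^2$ have trace below $1$, and $S=I-\sum Z_i\succeq0$. Adding $(1-\operatorname{tr}Z_i)S/\operatorname{tr}S$ to each $Z_i$ produces a point of $\mathcal D_{n,n}$. Since $\operatorname{tr}A_i^2\ge(\operatorname{tr}A_i)^2/r$,
$$\mathrm{sdp}\ge\frac{r-o(1)}{(\sqrt r+2)^2}\,n .$$

On the other hand, $\sqrt{\mathrm{opt}}$ is the maximum of the seminorm $\|(L_1z_1,\dots,L_nz_n)\|_1$ over unit vectors $z\in\mathbb R^{nr}$. For fixed $z$ this seminorm is distributed as $\|\Gamma D\|_1$. Here $\Gamma$ is an $n\times n$ normal matrix with entry variance $1/n$, and $D=\operatorname{diag}(|z_i|)$.

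The mean $\mathbb E\operatorname{tr}(\Gamma D^2\Gamma^T)^{1/2}$ is a concave symmetric function of the numbers $|z_i|^2$. It is therefore at most $\mathbb E\|\Gamma\|_1/\sqrt n=(c+o(1))\sqrt n$. The map $\Gamma\mapsto\|\Gamma D\|_1$ is $1$-Lipschitz in the Frobenius norm, so it exceeds its mean by $\eta\sqrt n$ with probability at most $e^{-\eta^2n^2/2}$. A union bound over an $\eta$-net of size $(3/\eta)^{nr}$ gives
$$\sqrt{\mathrm{opt}}\le\frac{c+\eta+o(1)}{1-\eta}\,\sqrt n .$$
Letting $n\to\infty$, and then $\eta\to0$ and $r\to\infty$, we conclude with Theorem 2.1 that
$$\frac{64}{9\pi^2}\sqrt{\frac67}\ \le\ \inf\frac{\mathrm{opt}}{\mathrm{sdp}}\ \le\ \frac{64}{9\pi^2},$$
where the infimum is over all nonzero instances. The factor $\sqrt{6/7}$ enters only through Theorem 5.1. Whether the infimum equals the upper bound remains open.
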